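# Stabilizing Unknown Discrete-Time Linear Systems by a Random Walk with Polynomially Many Yes/No Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discount methods stabilize an unknown linear system by following a nested family of relaxed stabilizing sets. These sets are nonconvex, and the available guarantees are polynomial in the optimal linear quadratic regulator (LQR) cost, which can be exponential in the state dimension. We show that the sets can be searched by random walks designed for convex bodies. For every controllable single-input discrete-time system, the ball walk and hit-and-run mix on the stabilizing set in polynomially many steps, given a warm start and isotropic position. The bound does not depend on the system. We then give an annealing algorithm that produces both prerequisites by asking only whether a gain belongs to a relaxed set. For stabilizable discrete-time systems with rational data and any number of inputs, it finds a stabilizing gain with a number of tests polynomial in the dimensions and the bit length. Under detectability, the same holds for dynamic output feedback. For controllable systems under state feedback, each test can be replaced by comparing the discounted costs of polynomially long rollouts with a threshold. The polynomials have high degree.**

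***Index Terms*—Data-driven control, Markov chain Monte Carlo, membership oracle, model-free control, nonconvex optimization, random search, sample complexity.**

## I. Introduction

Direct policy search designs a controller by trying candidates on a simulator. For the LQR problem it converges globally, provided that the first candidate is stabilizing [1], [2]. Discounting removes this requirement. A large discount makes the zero gain admissible, and one can then alternate between improving the gain and reducing the discount [3]–[5]. Ozaslan, Mohammadi, and Jovanović [6] describe this as a search through nested relaxations $\mathcal S_\alpha$ of the stabilizing set. They point out that this set is nonconvex and that little is known about how local search reaches it.

Existing analyses avoid the geometry of $\mathcal S_\alpha$ by using gradient dominance of the cost. Their bounds therefore depend on the optimal cost $J^\star$. The bound on the number of discount updates is quartic in $J^\star$ in [5] and cubic in [6]. Later work improves the sample complexity [7], [8] and treats static output feedback under a bound on the cost at approximate stationary points [9], but the size of the cost still governs the estimates. Since $J^\star$ can be exponential in the state dimension even when all matrix entries are $0$, $1$, or $2$, these guarantees are not polynomial in the size of the problem.

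For a convex body, no cost function would be needed. Random walks solve sampling and optimization problems with polynomially many membership tests [10]–[13]. Polyak and Gryazina [14] proposed running such a walk on the stabilizing set but, to our knowledge, no polynomial mixing bound has been proved there. Known extensions beyond convexity cover star-shaped bodies [15] and bi-Lipschitz, measure-preserving images of convex bodies [16].

In this paper, we prove such a bound for controllable single-input discrete-time systems, from a warm start and in isotropic position. We use it to analyze a discount method in which a random walk replaces policy gradient. The method observes one bit per test and estimates neither gradients nor a model. For any stabilizable discrete-time system with rational data, it needs a number of tests polynomial in the dimensions and the bit length. It also finds dynamic output-feedback controllers for plants that are stabilizable and detectable.

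Our approach builds on the classical parameterization of Schur polynomials by reflection coefficients. Their independence under the uniform distribution is due to Jones [17] and Fam [18], and their multi-affine structure was used for control design by Nurges [19]. We combine these facts with canonical paths [20] and $s$-conductance [11]. The algorithm borrows Gaussian annealing [13], shrinking feasible sets [12], and proposals built from differences of samples [21]. The new ingredients are an isoperimetric inequality for the stabilizing set and the observation that a very large discount preserves this inequality throughout Gaussian annealing. The reflection coefficients appear only in the analysis, since computing them would require the model.

The results have three limitations. The exponents are large. The tested gains and the resulting states can be exponentially large, so the lower bounds on input energy and regret in [22], [23] are not contradicted. Finally, continuous-time systems are covered only through tests on a discretized model (Remark 2).

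Section II states the problem, Section III presents the algorithm, and Section IV contains the guarantees. Section V gives an example and Section VI concludes. The technical lemmas are proved in the appendices.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and the norm of a polynomial is that of its coefficient vector. For $c\in\mathbb R^d$, let $p_c(z):=z^d+c_1z^{d-1}+\dots+c_d$, let $\rho(c)$ be the largest modulus of its roots, and let $\mathcal D_d:=\{c\,|\,\rho(c)<1\}$. A law and its density share a symbol, and distances between laws are in total variation. A law is *$M$-warm* for $\mu$ if it is at most $M\mu$. We count operations on real numbers.

## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and unknown $(A,B)$. A *membership test* takes a controller and a scalar $\alpha\ge0$, and reports whether the closed-loop spectral radius is below $\mathrm e^\alpha$. For $u_t=-Kx_t$, this is the question of whether the LQR cost with weights $\mathrm e^{-2\alpha t}$ is finite.

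We first study controller families of the following type. Corollary 1 reduces the general case to them.

*Assumption 1:* The controller has a parameter $k\in\mathbb R^n$, and the closed-loop characteristic polynomial is $\chi(z)\,p_{a+Wk}(z)$. Here $\chi$ is a fixed polynomial with all roots in the open unit disk, $a\in\mathbb R^d$, $W\in\mathbb R^{d\times n}$, and $1\le d\le n$. For a known $\kappa\ge3$, we have $\|a\|\le\kappa$, and the $d$ singular values of $W$ lie in $[1/\kappa,\kappa]$.

The quantities $\chi$, $a$, $W$, and $d$ are unknown. The assumption holds, for some $\kappa$, whenever $(A,b)$ is a stabilizable single-input pair with $b\ne0$ and $u_t=-k^Tx_t$. Indeed, let $p_a$ be the characteristic polynomial of $A$ on the controllable subspace, and set $a_0:=1$. Expanding $\det(zI-A)(1+k^T(zI-A)^{-1}b)$ shows that the $j$th row of $W$ is
$$\textstyle\sum_{i=1}^j a_{j-i}\,(A^{i-1}b)^T, \tag{2}$$
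and these rows are independent. The pair is controllable exactly when $d=n$.

The relaxed stabilizing sets are
$$\mathcal S_\alpha:=\{k\,|\,\rho(a+Wk)<\mathrm e^\alpha\}.$$
A test has *tolerance* $\xi$ if it answers yes for $k\in\mathcal S_{\alpha-\xi}$ and no for $k\notin\mathcal S_\alpha$. Its other answers are arbitrary. In the coordinates
$$c_j:=\mathrm e^{-j\alpha}(a+Wk)_j,\qquad j=1,\dots,d, \tag{3}$$
the condition $k\in\mathcal S_\alpha$ becomes $c\in\mathcal D_d$. Thus all relaxations of all systems are described by the sets $\mathcal D_d$, whose known properties we now recall [17], [18], [24, Ch. 1].

*Lemma 1:* Let $\Phi_0:=1$ and
$$\Phi_j(z):=z\Phi_{j-1}(z)+\gamma_j\,z^{j-1}\Phi_{j-1}(1/z). \tag{4}$$

(i) The map from $(\gamma_1,\dots,\gamma_\ell)$ to the nonleading coefficients of $\Phi_\ell$ is a bijection from $(-1,1)^\ell$ onto $\mathcal D_\ell$. It is affine in each $\gamma_j$, and the last coefficient equals $\gamma_\ell$.

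(ii) Its Jacobian is $\prod_jf_j(\gamma_j)$, where $f_j(\gamma):=(1+\gamma)^{\lfloor j/2\rfloor}(1-\gamma)^{\lfloor(j-1)/2\rfloor}$.

(iii) The quantity $D:=\prod_{j\le\ell}(1-\gamma_j^2)^{-1}$ equals $\frac1{2\pi}\int_{-\pi}^{\pi}|\Phi_\ell(\mathrm e^{\mathrm it})|^{-2}\,\mathrm dt$.

## III. Algorithm

The algorithm tracks the laws
$$\mu_i:=\mathcal N(0,r_i^2I)\ \text{ conditioned on }\ \mathcal S_{\alpha_i},\qquad i=0,\dots,N.$$
Given $0<\xi\le1/(50n^2)$, let
$$\theta:=(\xi/16)^{2n^2},\qquad \alpha_0:=2\log(\kappa/\theta),\qquad r_0:=1. \tag{5}$$
In the *expansion stages*, we keep $\alpha_i=\alpha_0$ and set $r_i=(1+1/n)r_{i-1}$ until $r_i\ge\kappa\mathrm e^{n\alpha_0}/\theta$. In the subsequent *discount stages*, we keep $r_i$ fixed and set $\alpha_i=\max\{\alpha_{i-1}-1/n^2,0\}$ until $\alpha_N=0$. Hence
$$N=O\big(n^2\log\kappa+n^4\log(1/\xi)\big). \tag{6}$$

The sets $\mathcal S_\alpha$ may be exponentially thin in unknown directions. We therefore shape the steps of the walk by a matrix $L_i$, called a *frame*, whose columns are differences of samples from $\mu_i$. Every sample is generated afresh from stage $0$, which makes the samples independent given the earlier frames.

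**Algorithm 1** Stabilization by an Annealed Random Walk

**Input:** Schedule $(r_i,\alpha_i)_{i=0}^N$, step size $\eta$, walk length $T$, number of attempts $H$.

**Procedure** Walk$(k,j,L)$. Repeat the following $T$ times and return $k$.

1. Draw $v$ uniformly from the unit ball and set $k'\leftarrow k+\eta Lv$.
2. With probability $\frac12\min\{1,\exp((\|k\|^2-\|k'\|^2)/(2r_j^2))\}$, test $(k',\alpha_j)$, and set $k\leftarrow k'$ if the answer is yes.

**Procedure** Draw$(i)$. Sample $k\sim\mathcal N(0,I)$, do the following for $j=1,\dots,i$, and return $k$.

1. If $\alpha_j<\alpha_{j-1}$, repeat at most $H$ times: test $(k,\alpha_j)$, leave this loop if the answer is yes, and otherwise set $k\leftarrow$ Walk$(k,j-1,L_{j-1})$.
2. Set $k\leftarrow$ Walk$(k,j,L_{j-1})$.

**Main loop:** For $i=0,\dots,N-1$, obtain $k^0,\dots,k^n$ from independent calls of Draw$(i)$ and set $L_i\leftarrow[\,k^1-k^0\ \cdots\ k^n-k^0\,]$.

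**Output:** Draw$(N)$.

With exact tests, Walk is the lazy Metropolis ball walk for $\mu_j$. A *lazy* walk stays in place with probability $1/2$ at each step. We also consider *hit-and-run* on a bounded set, which draws $v$ as above and moves to a uniform point in the intersection of the set with the line $k+\mathbb R\,Lv$.

## IV. Theoretical Guarantees

### A. Main Results

Below, $C$ denotes a sufficiently large absolute constant.

*Theorem 1:* Let (1) be controllable with $m=1$, and let $\alpha\ge0$. Let $\mu$ be the uniform law on $\mathcal S_\alpha$, let $\Sigma$ be its covariance, and let $\Sigma/4\preceq LL^T\preceq4\Sigma$. For $M\ge1$ and $\epsilon\in(0,1/2)$, there is a step size $\eta$, depending only on $(n,M,\epsilon)$, with the following property. From every $M$-warm start, the lazy ball walk with frame $L$ is within $\epsilon$ of $\mu$ after
$$T\ge(nM/\epsilon)^C$$
steps. The same bound holds for lazy hit-and-run.

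Algorithm 1 needs neither a warm start nor the covariance.

*Theorem 2:* Let Assumption 1 hold, let $\zeta\in(0,1/2)$, and set
$$P:=\big((n\log\kappa)/\zeta\big)^C.$$
The inputs of Algorithm 1 can be chosen as functions of $(n,\kappa,\zeta)$ so that, for every test with tolerance at most $1/P$:

(i) the algorithm uses at most $P$ tests and operations;

(ii) its output is stabilizing with probability at least $1-\zeta$;

(iii) if $d=n$, the law of its output is within $\zeta$ of the uniform law on $\mathcal S_0$.

*Corollary 1:* Let the plant matrices be rational, and let their dimensions and a bound on their bit lengths be known. Write $\mathrm{poly}$ for a polynomial in these numbers. Each of the following can be computed with probability at least $1-\zeta$ from $\mathrm{poly}\cdot\log(1/\zeta)$ membership tests:

(i) a stabilizing state-feedback gain, if (1) is stabilizable;

(ii) a stabilizing dynamic output-feedback controller of order $n$, if (1) with output $y_t=C_yx_t$ is stabilizable and detectable.

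In case (i), the tests can be replaced by comparisons of discounted rollout costs with a threshold. Suppose that the cost weights are identity matrices and that the unobserved initial states are independent, with $\mathbb E[x_0x_0^T]=I$ and $\|x_0\|\le\vartheta$. Let $\rho_u<1$ be a known bound on the moduli of the uncontrollable eigenvalues, with $\rho_u=0$ if there are none. Then the total simulation time is polynomial in the above numbers, $\vartheta$, $1/(1-\rho_u)$, and $\log(1/\zeta)$.

*Remark 1:* Some dependence on $\log\kappa$ is necessary. For $n=1$, $B=1$, and $|A|\le\kappa$, the stabilizing set is $(A-1,A+1)$. At least $\lfloor\kappa\rfloor$ of these intervals are disjoint, so success probability $1/2$ requires $\log_2\kappa-O(1)$ binary answers.

*Remark 2:* If $\dot x=Ax+Bu$ is controllable, so is its Euler model $(I+hA,hB)$ for every $h>0$. A gain that stabilizes this model places the eigenvalues of $A-BK$ in the disk $|1+h\lambda|<1$, so $A-BK$ is Hurwitz. For rational data and $h$, Corollary 1(i) thus yields a continuous-time stabilizing gain from fixed-step Euler simulations.

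### B. Technical Lemmas

We compare each $\mu_i$ with a *model law* on $\mathbb R^n$, indexed by $\ell\in\{0,\dots,n\}$ and $\sigma\in(0,\infty]$. Let $\gamma_1,\dots,\gamma_n$ be independent, with densities proportional to

- $f_j$ on $(-1,1)$, for $j<\ell$;
- $f_\ell(\gamma)\,\mathrm e^{-\gamma^2/(2\sigma^2)}$ on $(-1,1)$, for $j=\ell$;
- the standard normal density, for $j>\ell$.

Define $w=\Psi(\gamma)$ by letting $w_j$ be the $j$th nonleading coefficient of $\Phi_\ell$ for $j<\ell$, $w_\ell:=\gamma_\ell/\min\{1,\sigma\}$, and $w_j:=\gamma_j$ for $j>\ell$. The model law $\nu$ is the law of $w$. By Lemma 1, there are $\lambda_j\in[0,1]$ such that
$$\nu(w)\propto\mathrm e^{-\sum_j\lambda_jw_j^2/2}\quad\text{if }(w_1,\dots,w_{\ell-1},\min\{1,\sigma\}w_\ell)\in\mathcal D_\ell, \tag{7}$$
and $\nu(w)=0$ otherwise. The choice $\ell=0$ gives $\mathcal N(0,I)$, and $(\ell,\sigma)=(n,\infty)$ gives the uniform law on $\mathcal D_n$.

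For $s\in(0,1)$, we call $w=\Psi(\gamma)$ *$s$-good* if
$$1+\|w\|^2\le16n^4/s\quad\text{and}\quad D\le100n^3/s^2.$$
Let $\beta_s:=s^{5/2}/(2000n^7)$. A matrix is *$\Lambda$-regular* if its singular values lie in $[1/\Lambda,\Lambda]$.

*Lemma 2:* Every model law $\nu$ has the following properties.

(i) We have $\mathbb E(1+\|w\|^2)\le4n^3$ and $\mathbb E\gamma_\ell^2\le\sigma^2$. The point $w$ is $s$-good with probability at least $1-s/(2n)$.

(ii) If $w$ is $s$-good and $\|v\|\le\beta_s$, then $\nu(w+v)\ge\nu(w)/2$.

(iii) Every slab of width $s\beta_s/4$ has mass at most $s$.

(iv) For independent $w^0,\dots,w^n\sim\nu$, the matrix $[\,w^1-w^0\ \cdots\ w^n-w^0\,]$ is $8\sqrt n/(s\beta_s)$-regular with probability at least $1-(n+1)s$.

*Proof:* See Appendix A. ∎

For a reversible walk with stationary density $\mu$, let $\mathcal F_\mu(E)$ be the stationary probability of a step from $E$ to $E^c$. Suppose that $s<1/8$ and
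$$\mathcal F_\mu(E)\ge\phi\,\big(\mu(E)\mu(E^c)-2s\big)\quad\text{for all measurable }E. \tag{8}$$
The lazy version then has flow at least $(\phi/4)(\mu(E)-4s)$ whenever $\mu(E)\le1/2$. By the $s$-conductance theorem of Lovász and Simonovits [11, Cor. 1.5], its distance from $\mu$ after $T$ steps from an $M$-warm start is at most
$$4Ms+M\mathrm e^{-\phi^2T/32}. \tag{9}$$
The next lemma is our isoperimetric inequality.

*Lemma 3:* Let $\nu$ be a model law. Consider the non-lazy Metropolis ball walk with a $\Lambda$-regular frame and step size $\eta\le\beta_s/\Lambda$, and let $\phi:=\eta\sqrt s/(300n^4\Lambda)$. Then
$$\mathcal F_\nu(E)\ge\phi\,\big(\nu(E)\nu(E^c)-s\big)\quad\text{for all measurable }E. \tag{10}$$
Moreover, (8) holds for every density $\mu$ within $\phi s/3$ of $\nu$.

*Proof:* See Appendix B. ∎

For a general covariance, a Gaussian conditioned on $\mathcal D_d$ need not resemble a model law. The large discount (5) separates the scales of the coordinates so widely that only one of them interacts with the boundary in a new way at any stage. This leads to the following lemma, in which a *chart* is an invertible affine map $k\mapsto w$.

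*Lemma 4:* Let Assumption 1 hold and set $\delta:=7n^2\xi$. For each $i$, there are a chart with linear part $U_i$ and a model law $\nu_i$ such that:

(i) in this chart, $\mu_i$ is within $\delta$ of $\nu_i$;

(ii) $\mu_i(\mathcal S_{\alpha_i}\setminus\mathcal S_{\alpha_i-\xi})\le\delta$;

(iii) $U_iU_{i-1}^{-1}$ is $3$-regular for $i\ge1$;

(iv) $\mu_{i-1}\le61\mu_i$ in expansion stages, and $\mu_{i-1}(\mathcal S_{\alpha_i})\ge1/3$ in discount stages.

In terms of $k$, the law $\nu_0$ is $\mathcal N(0,I)$. The law $\nu_N$ is concentrated on $\mathcal S_0$, and it is uniform there if $d=n$.

*Proof:* See Appendix C. ∎

The last lemma implements a test by simulation.

*Lemma 5:* Let $x_{t+1}=Gx_t$, where $\|G\|\le g$, $\mathbb E[x_0x_0^T]\succeq I$, and $\|x_0\|\le\vartheta$. For $I\preceq Q_K\preceq gI$, $\alpha\ge0$, and $\xi\in(0,1/2)$, define
$$J:=\sum_{t=0}^\tau\mathrm e^{-2(\alpha-\xi)t}x_t^TQ_Kx_t,\qquad \bar J:=(\tau+1)g\vartheta^2(1+3g\tau)^{2n}.$$
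Let $\tau\ge(Cn/\xi)\log(ng\vartheta/\xi)$. If the spectral radius of $G$ is below $\mathrm e^{\alpha-\xi}$, then $J\le\bar J$. If it is at least $\mathrm e^\alpha$, then $J>\bar J$ with probability at least $1/(2\vartheta^2)$.

*Proof:* See Appendix D. ∎

### C. Proof of Theorem 1

Both walks commute with affine changes of coordinates when the frame is transformed accordingly. We may therefore use the chart (3), in which $\mu$ is the model law with $(\ell,\sigma)=(n,\infty)$. Lemma 2(i) bounds its covariance above by $4n^3I$. Lemma 2(iii) with $s=1/2$ bounds it below by $(\beta_{1/2}^2/512)I$. Thus the frame is $\Lambda$-regular for some $\Lambda=O(n^7)$ that depends only on $n$. With $s=\epsilon/(8M)$ and $\eta=\beta_s/\Lambda$, the claim for the ball walk follows from Lemma 3 and (9).

For hit-and-run, use coordinates in which the frame is $I$, so that the covariance has trace at most $4n$. Let $\lambda$ be the total length of the intersection of the set with the line through a stationary point in a random direction. Given the line, the point is uniform on this intersection and has variance at least $\lambda^2/12$. Hence $\mathbb E\lambda^2\le48n$, and $\lambda$ exceeds $\bar\lambda:=\sqrt{48n/(\phi s)}$ with probability at most $\phi s$.

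Let $V_n$ be the volume of the unit ball. The hit-and-run transition density is $2/(nV_n\lambda\|w-w'\|^{n-1})$. On lines with $\lambda\le\bar\lambda$, it is at least $2\eta/(n\bar\lambda)$ times the ball-walk density. The other lines carry at most $\phi s$ of the ball-walk flow. By (10), hit-and-run satisfies (8) with $2\eta\phi/(n\bar\lambda)$ in place of $\phi$, and (9) completes the proof. ∎

### D. Proof of Theorem 2

Fix $\epsilon\le1/100$, to be chosen below, and set
$$\Lambda=\frac{24\sqrt n}{\epsilon\beta_\epsilon},\qquad s=\frac{\epsilon^2}{8},\qquad\eta=\frac{\beta_s}{\Lambda},\qquad H=\lceil4\log(1/\epsilon)\rceil,$$
$$T=\lceil32\phi^{-2}\log(2/\epsilon^2)\rceil,\qquad\xi=\frac{\epsilon^2}{21n^2T},$$
with $\phi$ as in Lemma 3. Then $T$ and $1/\xi$ are polynomial in $n/\epsilon$, and $\delta=\epsilon^2/(3T)\le\phi s/3$.

We first assume that the tests are exact. Call $L_i$ *admissible* if $U_iL_i$ is $(\Lambda/3)$-regular. By Lemma 4(iii), $U_{i+1}L_i$ is then $\Lambda$-regular. Lemmas 3 and 4(i), together with (9), give the following property.

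**(W)** If $L_i$ is admissible and $j\in\{i,i+1\}$, then Walk$(\cdot,j,L_i)$ maps every $(1/\epsilon)$-warm start for $\mu_j$ to a law within $\epsilon$ of $\mu_j$.

*One stage.* Suppose that $L_{j-1}$ is admissible and that stage $j$ of Draw starts from $\mu_{j-1}$. We claim that it ends within $2\epsilon$ of $\mu_j$. In an expansion stage, this follows from (W) and Lemma 4(iv).

In a discount stage, imagine that the stationary walk for $\mu_{j-1}$ continues through all $H$ attempts. Let $q_t$ be the probability that the first $t$ attempts fail, so that $q_1\le2/3$. If $q_t\ge\epsilon$, the state conditioned on these failures is $(1/\epsilon)$-warm. Then (W) gives $q_{t+1}\le(2/3+\epsilon)q_t\le3q_t/4$. Therefore $q_H\le\epsilon$.

Each tested point has law $\mu_{j-1}$, and $\mu_{j-1}\le\mu_j$ on $\mathcal S_{\alpha_j}$. The law of the first successful point, restricted to the event of success, is thus at most $H\mu_j$. Conditioned on success it is $2H$-warm, and $2H\le1/\epsilon$. Applying (W) once more proves the claim.

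*Inexact answers.* Call a query $(k,\alpha)$ *ambiguous* if $k\in\mathcal S_\alpha\setminus\mathcal S_{\alpha-\xi}$. An ambiguous query in Walk is accepted by the exact test and becomes the next state. We can therefore bound its probability by Lemma 4(ii) and the warmness of the states, which the walk preserves.

For a stage started as above, the probability of an ambiguous query is at most $61T\delta$ in an expansion stage. In a discount stage it is at most $(HT+H+HT)\delta+\epsilon$. These terms account for the search walk, the $H$ attempts, the final walk after success, and the event of failure. Both bounds are at most $2\epsilon$.

*All stages.* Condition on admissible frames $L_0,\dots,L_{i-1}$. Markov kernels do not increase total variation, so the state of Draw$(i)$ after stage $j$ is within $(2j+1)\epsilon$ of $\mu_j$. Hence its output is within $(2N+2)\epsilon$ of $\nu_i$. It makes an ambiguous query with probability at most
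$$\textstyle\sum_{j=1}^N(2j+1)\epsilon\le3N^2\epsilon.$$
The $n+1$ calls that define $L_i$ are conditionally independent. By Lemma 2(iv) with $s=\epsilon$, the frame $L_i$ fails to be admissible with probability at most $(n+1)(2N+3)\epsilon$.

There are at most $3nN$ calls of Draw. If the exact run makes no ambiguous query, then every run with tolerance $\xi$ and the same random choices coincides with it. Adding the above errors shows that the output of such a run is within $25nN^3\epsilon$ of $\nu_N$.

By (6), $N=O(n^2\log\kappa+n^4\log(n/\epsilon))$. Thus $\epsilon=(\zeta/(n\log\kappa))^{C_0}$, with a large absolute constant $C_0$, gives $25nN^3\epsilon\le\zeta$. This proves (ii) and (iii). The algorithm takes $O(nN^2HT)$ steps, each with at most one test and $O(n^2)$ operations. For large $C$, this proves (i) and gives $\xi\ge1/P$. ∎

### E. Proof of Corollary 1

If the zero controller is stabilizing, there is nothing to do. Otherwise we construct a family that satisfies Assumption 1.

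(i) Let $d$ be the dimension of the controllable subspace. By Heymann's lemma [25], there are a matrix $F$ and a vector $f$ such that $(A-BF,Bf)$ has the same controllable subspace as $(A,B)$. Hence some $d\times d$ minor of $[\,Bf\ \cdots\ (A-BF)^{d-1}Bf\,]$ is a nonzero polynomial in $(F,f)$, of degree at most $n^2$.

Draw the entries of $F$ and $f$ independently and uniformly from $\{1,\dots,20n^2\}$. By the Schwartz–Zippel lemma, the minor is nonzero with probability at least $0.9$. By (2), the family $K=F+fk^T$ then has the required form, and the roots of $\chi$ are the uncontrollable eigenvalues.

(ii) Let $d_0$ be the McMillan degree of the plant. By [26], applied to a minimal realization, there are $F$, $f$, and $h$ for which the scalar plant $(A-BFC_y,Bf,h^TC_y)$ has McMillan degree $d_0$. Its Hankel determinant of order $d_0$ is therefore a nonzero polynomial in $(F,f,h)$, of degree at most $2n^2$. The same random choice succeeds with probability at least $0.9$.

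Write the scalar transfer function in lowest terms as $q_1/q_0$, with $q_0$ monic. Use the controller
$$u=-Fy-f\,(Y/X)\,h^Ty,$$
where $X$ is monic of degree $n$ and $\deg Y\le n$. The closed-loop polynomial is $\chi\cdot(q_0X+q_1Y)$. The roots of $\chi$ are the uncontrollable or unobservable eigenvalues, which are stable.

The second factor is affine in the $2n+1$ free coefficients. It attains every monic polynomial $p$ of degree $n+d_0$: solve $q_1Y\equiv p \pmod{q_0}$ with $\deg Y<d_0$, and set $X=(p-q_1Y)/q_0$. Thus $W$ has full row rank.

In both cases, $a$ and $W$ are obtained from the data by rational linear algebra and have polynomial bit length. Since $\det(WW^T)$ is a nonzero rational of polynomial bit length, Assumption 1 holds with $\log\kappa\le\mathrm{poly}$. Run Algorithm 1 with $\zeta=0.1$ and test its output at $\alpha=0$. Each run succeeds with probability at least $0.8$, so $O(\log(1/\zeta))$ independent runs achieve the desired confidence.

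For the statement on rollouts, abandon a run if one of its initial Gaussian vectors has squared norm above $100n^2N$. This has probability at most $0.03$. Otherwise, each pass of the main loop and the final draw multiply the current bound on the norms of the gains by at most $1+2\sqrt n\,N(H+1)T$. All tested gains thus have norm at most $\mathrm e^{\mathrm{poly}}$.

Apply Lemma 5 with $Q_K=I+K^TK$ and tolerance $\min\{\xi,(1-\rho_u)/2\}$. Answer yes exactly when all of $S$ independent rollouts satisfy $J\le\bar J$. An answer violates the tolerance with probability at most $\mathrm e^{-S/(2\vartheta^2)}$, and a union bound over the tests completes the proof. ∎

## V. An Example

Let $n\ge3$, let $b=e_1$, and let $A$ be twice the cyclic shift, so that $Ae_j=2e_{j+1}$ for $j<n$ and $Ae_n=2e_1$. By (2),
$$\mathcal S_0=\big\{k\,\big|\,(k_1,\,2k_2,\,\dots,\,2^{n-2}k_{n-1},\,2^{n-1}(k_n-2))\in\mathcal D_n\big\}.$$
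This set lies in a slab of width $2^{2-n}$, whose orientation can be hidden by an orthogonal change of state coordinates. It is nonconvex, since the average of the stable polynomials $z^{n-3}(z\pm0.9)^3$ is $z^{n-2}(z^2+2.43)$.

From $x_0=e_1$, the last coordinate of $x_{n-1}$ is $2^{n-1}$ regardless of the input. With identity weights and covariance, this gives $J^\star\ge4^{n-1}$, so bounds polynomial in $J^\star$ are exponential in $n$. In contrast, Assumption 1 holds with $\kappa=2^n$, and Algorithm 1 needs polynomially many tests.

The example also shows why our argument must discard a set of small mass. Under the uniform law on $\mathcal S_0$, consider the affine function $\Phi_n(1)=\prod_j(1+\gamma_j)$ and its tail $\psi(t):=\mathbb P(\Phi_n(1)>t)$. Lemma 2(i) gives $\mathbb E\,\Phi_n(1)^2\le8n^4$, so $\psi(4n^2)\le1/2$. On the other hand,
$$\psi\big((3/2)^n\big)\ge\textstyle\prod_j\mathbb P(\gamma_j>1/2)\ge\mathrm e^{-O(n^2)}.$$
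For large $n$, some intermediate $t$ therefore has $-\psi'(t)/\psi(t)=O(n^2(2/3)^n)$. In isotropic position, the corresponding half-space shows that the Cheeger constant of $\mathcal S_0$ is $O(n^4(2/3)^n)$. For isotropic convex bodies, it is at least of order $n^{-1/2}$ [27]. By (3), the same conclusion holds for every controllable single-input system. The stabilizing set does have exponentially narrow bottlenecks, and Lemma 3 shows that they cut off very little volume.

## VI. Concluding Remarks

For discrete-time systems, the relaxed stabilizing sets can be followed by a random walk that sees only membership. Under Assumption 1, the number of tests is polynomial in the dimension and in the logarithm of the conditioning. For rational plants, this gives a polynomial bound for stabilization by state feedback and by dynamic output feedback. Determining the true mixing exponent remains open, as does the analysis of walks on sublevel sets of the LQR cost and on the unbounded continuous-time relaxations of [6].

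## Appendix A: Proof of Lemma 2

(i) Let $j\le\ell$ and $q:=\lfloor(j-1)/2\rfloor$. Without the Gaussian factor, $|\gamma_j|$ has density proportional to $(1-\gamma^2)^q$. Thus $\mathbb E\gamma_j^2=1/(2q+3)\le1/(j+1)$. For $q\ge1$ we have $\mathbb E(1-\gamma_j^2)^{-1}=(2q+1)/(2q)$, and for $q=0$ we have $\mathbb E(1-\gamma_j^2)^{-1/2}=\pi/2$.

Reweighting by a nonincreasing function of $|\gamma|$ cannot increase the mean of a nondecreasing function of $|\gamma|$. These values therefore remain upper bounds for $j=\ell$. The same principle, applied to $\mathcal N(0,\sigma^2)$, gives $\mathbb E\gamma_\ell^2\le\sigma^2$, and hence $\mathbb Ew_\ell^2\le1$.

The mean of $\gamma_j$ is $0$ for odd $j$ and $\mathbb E\gamma_j^2$ for even $j$. Shifting or reversing the coefficients of $\Phi_{j-1}$ preserves its norm, and $\Phi_{j-1}$ is independent of $\gamma_j$. Expanding the square in (4) gives
$$\mathbb E\|\Phi_j\|^2\le\big(1+\mathbb E\gamma_j^2+2|\mathbb E\gamma_j|\big)\mathbb E\|\Phi_{j-1}\|^2\le\frac{j+4}{j+1}\,\mathbb E\|\Phi_{j-1}\|^2.$$
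Hence $\mathbb E\|\Phi_\ell\|^2\le(n+2)(n+3)(n+4)/24\le3n^3$, and $\mathbb E(1+\|w\|^2)\le3n^3+n\le4n^3$.

Each value of $q$ occurs at most twice. Using Jensen's inequality and $((2q+1)/(2q))^2\le(2q+1)/(2q-1)$, we obtain
$$\mathbb E\sqrt D\le\frac{\pi^2}4\prod_{q=1}^{\lfloor(n-1)/2\rfloor}\frac{2q+1}{2q}\le\frac52\sqrt n.$$
By Markov's inequality, each of the two conditions for being $s$-good fails with probability at most $s/(4n)$.

(ii) Suppose that $\ell\ge1$. Let $p_*$ be the minimum of $|\Phi_\ell|$ on the unit circle, and let $p^*:=n^{3/2}\|\Phi_\ell\|$. Parseval's identity gives $p_*\le p^*$, and the Cauchy–Schwarz inequality gives $|\Phi_\ell'|\le p^*$ on the circle. By Lemma 1(iii),
$$D\ge\frac1\pi\int_0^\pi\frac{\mathrm dt}{(p_*+p^*t)^2}=\frac1{p_*(p_*+\pi p^*)}\ge\frac1{(1+\pi)p_*p^*}.$$
Since $\|\Phi_\ell\|^2\le1+\|w\|^2$, an $s$-good point satisfies $p_*>\sqrt n\,\beta_s$. Adding $v$ changes the polynomial by at most $\sqrt n\,\beta_s$ on the circle. By Rouché's theorem, $w+v$ still satisfies the constraint in (7). For $\ell=0$ there is no constraint. In either case, the exponent in (7) changes by at most $\|w\|\beta_s+\beta_s^2/2<\log2$.

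(iii) Translate the good part of the slab along its normal by multiples of its width, up to distance $\beta_s$. This produces at least $4/s$ sets that are disjoint up to null sets. By (ii), each has at least half the original mass. The good part therefore has mass at most $s/2$, and by (i) so does the remainder.

(iv) With probability at least $1-s$, all $n+1$ points are good. The matrix then has norm at most $8n^{5/2}/\sqrt s\le8\sqrt n/(s\beta_s)$. By (iii), each $w^j$ with $j\ge1$ is farther than $s\beta_s/8$ from the affine hull of the other points, except with probability $s$. The reciprocals of these distances are the norms of the rows of the inverse matrix, which gives the bound on the inverse. ∎

## Appendix B: Proof of Lemma 3

*A one-dimensional estimate.* Let $\gamma$ and $\gamma'$ be independent with a log-concave density $f$, and let $t\in(0,1)$. For $x=z-tu$ and $y=z+(1-t)u$, log-concavity and the weighted arithmetic–geometric mean inequality give
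$$f(x)f(y)\le f(z)f(x)^tf(y)^{1-t}\le f(z)\big(tf(x)+(1-t)f(y)\big).$$
Integrating over $u$ shows that $(1-t)\gamma+t\gamma'$ has density at most $2f$.

*Paths.* Now let $\gamma$ and $\gamma'$ be independent copies of the vector that defines $\nu$. All their coordinates have log-concave densities. Join $\Psi(\gamma)$ to $\Psi(\gamma')$ by interpolating the coordinates linearly, one at a time. Since $\Psi$ is affine in each coordinate, the path consists of $n$ straight segments. Its $n+1$ vertices have law $\nu$. By the preceding estimate, the point at any fixed value of the path parameter has law at most $2\nu$.

By Lemma 2(i), all vertices are $s$-good with probability at least $1-s$. Both $\|w\|^2$ and $D$ are convex along each segment, so the entire path is then good. Each segment has length at most $8n^2/\sqrt s$.

Divide every segment into $\lceil16n^3\Lambda/(\eta\sqrt s)\rceil$ equal pieces. This gives a deterministic number of points $Z_i$, at most $18n^4\Lambda/(\eta\sqrt s)$. On a good path, consecutive points are within $\eta/(2n\Lambda)$ of each other.

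*Crossing a cut.* Let $e(w)$ be the probability that one step from $w$ crosses between $E$ and $E^c$. By reversibility, $\int e\,\mathrm d\nu=2\mathcal F_\nu(E)$.

The proposal ellipsoids of consecutive points of a good path share at least a fraction $(1-1/(2n))^n\ge1/2$ of their volume. Since $\eta\Lambda\le\beta_s$, Lemma 2(ii) shows that every proposal from these points is accepted with probability at least $1/2$. If the two points lie on opposite sides of the cut, each common proposal crosses it for one of them. Hence $e(Z_i)+e(Z_{i+1})\ge1/4$.

With probability at least $\nu(E)\nu(E^c)-s$, the path is good, starts in $E$, and ends in $E^c$. Therefore
$$\nu(E)\nu(E^c)-s\le4\sum_i\mathbb E\,e(Z_i)\le4\cdot\frac{18n^4\Lambda}{\eta\sqrt s}\cdot4\mathcal F_\nu(E),$$
which proves (10).

*Perturbation.* For a Metropolis walk with symmetric proposal density $q$,
$$\mathcal F_\mu(E)=\int_E\int_{E^c}\min\{\mu(w),\mu(w')\}\,q(w'-w)\,\mathrm dw'\,\mathrm dw.$$
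If $\mu$ is within $\delta$ of $\nu$, then $|\mathcal F_\mu(E)-\mathcal F_\nu(E)|\le\int|\mu-\nu|\le2\delta$. The products $\mu(E)\mu(E^c)$ and $\nu(E)\nu(E^c)$ differ by at most $\delta$. Since $\phi\le1$, inequality (10) implies (8) when $3\delta\le\phi s$. ∎

## Appendix C: Proof of Lemma 4

We use the following elementary bound. For $c,c'\in\mathbb R^d$ and $\varrho\ge1/2$,
$$\rho(c)<\varrho\ \text{ and }\ \|c-c'\|_1\le(\xi/4)^n\quad\Longrightarrow\quad\rho(c')<\varrho\,\mathrm e^\xi. \tag{11}$$
Indeed, for $|z|\ge\varrho\,\mathrm e^\xi$ we have $|p_c(z)|>(\xi/2)^d|z|^d$, whereas $|p_c(z)-p_{c'}(z)|\le2^d\|c-c'\|_1|z|^d$. We also use that $\mathcal D_d$ contains the open unit ball of $\|\cdot\|_1$, and that $1+\|c\|_1\le2^d$ on $\mathcal D_d$.

After an orthogonal change of $k$, we may write $W=[\,\Gamma\ \ 0\,]$ with $\Gamma$ lower triangular, $\Gamma_{jj}\in[1/\kappa,\kappa]$, and $|\Gamma_{ji}|\le\kappa$. For $j\le d$, let $y_j:=\mathrm e^{-j\alpha_0}\Gamma_{jj}k_j$. At $\alpha=\alpha_0$, the coordinates (3) are
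$$c_j=y_j+\mathrm e^{-j\alpha_0}a_j+\sum_{i<j}\mathrm e^{-(j-i)\alpha_0}\frac{\Gamma_{ji}}{\Gamma_{ii}}\,y_i. \tag{12}$$
Since $\mathrm e^{-\alpha_0}=\theta^2/\kappa^2$, this gives
$$\|c-y\|_1\le n\theta^2(1+\|y\|_1). \tag{13}$$
In particular, $\|y\|_1\le2^{n+1}$ on $\mathcal S_{\alpha_0}$. Under $\mathcal N(0,r^2I)$, the $y_j$ are independent, with standard deviations $\sigma_j=r\Gamma_{jj}\mathrm e^{-j\alpha_0}$ that satisfy $\sigma_{j+1}\le\theta^2\sigma_j$.

*Stage $0$ and expansion stages.* Put $r=r_i$ and let $\ell$ be the number of indices with $\sigma_j>\theta$. Then $\sigma_j\ge1/\theta$ for $j<\ell$, and $\sigma_j\le\theta$ for $\ell<j\le d$. Use the chart
$$w_j=y_j/\min\{1,\sigma_j\}\quad(j\le d),\qquad w_j=k_j/r\quad(j>d),$$
and let $\nu_i$ be the model law with parameters $(\ell,\sigma_\ell)$. At $r_0=1$ we have $\ell=0$, so $\nu_0$ is $\mathcal N(0,I)$ in terms of $k$.

Split $y=(y',y'')$ with $y'\in\mathbb R^\ell$. Let $\omega$ be the product of the measure $\mathrm e^{-y_\ell^2/(2\sigma_\ell^2)}\mathrm dy'$ and the Gaussian law of all other coordinates. Define $E_t:=\{\rho(y')<\mathrm e^t\}$ and normalize $\omega$ so that $\omega(E_0)=1$. Then $\nu_i$ is the restriction of $\omega$ to $E_0$. When $\ell=0$, $\omega$ is Gaussian and every $E_t$ is the whole space.

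The substitution $y_j\mapsto\mathrm e^{jt}y_j$, $j\le\ell$, shows that $\mathrm e^{-n^2t}\omega(E_t)$ is nonincreasing in $t$. Thus
$$\omega(E_{-2\xi})\ge1-2n^2\xi,\qquad\omega(E_\xi)\le1+2n^2\xi. \tag{14}$$

Consider the exceptional set $\mathcal X:=\{\|y'\|_1\le2^{n+1},\ \|y''\|_1>\sqrt\theta\}$. By dilation of the unit $\|\cdot\|_1$-ball, the first condition defines a set of $\omega$-mass at most $4^{n^2}$. By Markov's inequality, the second has probability at most $n\sqrt\theta$. Hence $\omega(\mathcal X)\le n4^{n^2}\sqrt\theta\le\xi$.

At every point of $E_0\cup\mathcal S_{\alpha_0}$ outside $\mathcal X$, inequality (13) gives $\|c-(y',0)\|_1\le2\sqrt\theta\le(\xi/4)^n$. By (11),
$$E_*:=E_{-2\xi}\setminus\mathcal X\ \subseteq\ \mathcal S_{\alpha_0-\xi}\ \subseteq\ \mathcal S_{\alpha_0}\ \subseteq\ E_\xi\cup\mathcal X.$$
Together with (14), this yields $\omega(E_*)\ge1-3n^2\xi$ and $\omega(\mathcal S_{\alpha_0})\le1+3n^2\xi$.

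On $\mathcal S_{\alpha_0}$, the density of $\mu_i$ relative to $\omega$ is proportional to $\exp(-\sum_{j<\ell}y_j^2/(2\sigma_j^2))$, which lies in $[1-\xi,1]$. Both $\mu_i$ and $\nu_i$ therefore dominate $(1-4n^2\xi)\,\omega$ on $E_*$. This common part has mass at least $1-7n^2\xi$ and lies in $\mathcal S_{\alpha_0-\xi}$, which proves (i) and (ii).

For (iv), each $k_j^2/r_i^2$ has mean at most $1$ under $\nu_i$. For $j<\ell$ it is at most $4^n\theta^2$, for $j=\ell$ we use Lemma 2(i), and the remaining coordinates are Gaussian. Thus $\mu_i(\|k\|^2\le2nr_i^2)\ge1/2-\delta\ge1/3$. Let $\mathcal Z_i:=\int_{\mathcal S_{\alpha_0}}\mathrm e^{-\|k\|^2/(2r_i^2)}\mathrm dk$. Since $r_{i-1}^{-2}-r_i^{-2}\le3/(nr_i^2)$,
$$\frac{\mathcal Z_{i-1}}{\mathcal Z_i}=\mathbb E_{\mu_i}\,\mathrm e^{-\|k\|^2(r_{i-1}^{-2}-r_i^{-2})/2}\ge\frac{\mathrm e^{-3}}3>\frac1{61}.$$
Finally, $\mu_{i-1}\le(\mathcal Z_i/\mathcal Z_{i-1})\mu_i\le61\mu_i$.

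*Discount stages.* Now $\sigma_j\ge1/\theta$ for all $j\le d$. The Gaussian factor in $k_1,\dots,k_d$ thus lies in $[1-\xi,1]$ on $\mathcal S_{\alpha_0}\supseteq\mathcal S_{\alpha_i}$. Use (3) with $\alpha=\alpha_i$ for the first $d$ coordinates of the chart, and $k_j/r_i$ for the rest. Let $\nu_i$ be the model law with parameters $(d,\infty)$. Then $\mu_i\ge(1-\xi)\nu_i$, and scaling gives
$$\mu_i(\mathcal S_{\alpha_i-t})\ge(1-\xi)\,\mathrm e^{-td(d+1)/2}\ge(1-\xi)\,\mathrm e^{-n^2t},\qquad t\ge0.$$
This estimate also holds at the last expansion stage. It proves (i), gives (ii) for $t=\xi$, and gives (iv) for $t=1/n^2$. The statements about $\nu_N$ follow from its definition.

*Consecutive charts.* Within either phase, $U_iU_{i-1}^{-1}$ is diagonal, with entries in $[1/2,1]$ or in $[1,\mathrm e]$. Between the phases there is also the linear part of (12), which is within $n\theta^2$ of the identity. This proves (iii). ∎

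## Appendix D: Proof of Lemma 5

Let $\widetilde G:=\mathrm e^{\xi-\alpha}G$, so that $\|\widetilde G\|\le2g$. In the first case, a Schur form of $\widetilde G$ is the sum of a diagonal contraction and a strictly triangular matrix of norm at most $3g$. Products with $n$ or more strictly triangular factors vanish. Hence
$$\|\widetilde G^t\|\le\sum_{j<n}\binom tj(3g)^j\le(1+3gt)^n,$$
which gives $J\le\bar J$.

In the second case, let $v$ be a unit left eigenvector of $\widetilde G$ for an eigenvalue of modulus at least $\mathrm e^\xi$. Then $J\ge\mathrm e^{2\xi\tau}|v^*x_0|^2$. The variable $|v^*x_0|^2$ has mean at least $1$ and is at most $\vartheta^2$, so it is at least $1/2$ with probability at least $1/(2\vartheta^2)$. The lower bound on $\tau$ ensures that $\mathrm e^{2\xi\tau}/2>\bar J$. ∎
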